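# When two Pareto weights suffice: the first-order approach to dynamic insurance with persistent shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With persistent private information and a continuum of shocks, the state of a recursive contract is a function. The first-order approach replaces it with two numbers by ignoring non-local incentive constraints. We give conditions on primitives under which this is exact in infinite-horizon insurance and Mirrlees economies with a risk-averse agent. Shocks have a smooth, positive transition density on a compact interval, both parties discount alike, and preferences are separable and satisfy a curvature condition met by the standard specifications. If products of impulse responses contract uniformly over paths, the approach is valid at all sufficiently high discount factors. If the responses of log shocks contract in one step, it is also valid at any given discount factor for small shocks. The optimal contract is then generated by a dual Bellman operator on a two-dimensional cone of Pareto weights. In a linear-quadratic economy with strictly stochastically increasing shocks, a converse holds: if impulse responses contract in mean square but grow exponentially along some path, the approach fails at all high discount factors.

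*JEL classification:* C61, D82, D86, H21

*Keywords:* Dynamic contracts; Duality; Persistent private information; First-order approach

## 1. Introduction

Messner, Pavoni and Sleet (2012), henceforth MPS, sort dynamic incentive problems into two cases. In the first, which includes hidden information with i.i.d. shocks, one promise or one Pareto weight summarizes the past. In the second, which includes persistent hidden information, their primal and dual formulations both carry one state variable for each value of the shock. With a continuum of shocks the state becomes a function. We ask how much of this state the optimal contract uses.

Quantitative work on taxation and social insurance proceeds as if it uses two numbers. That work imposes an envelope condition in place of the incentive constraints, solves the relaxed problem, and checks the omitted constraints numerically. Its formulas for optimal distortions are conditional on this *first-order approach* being valid. To our knowledge, for a risk-averse agent with an infinite horizon and a continuum of persistent shocks, validity has not been derived from primitives outside of examples solvable in closed form.

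We derive it for a class of economies that contains the standard taste-shock, hidden-income and Mirrlees specifications. The shock process must have a smooth, positive transition density on a compact interval. It need not be monotone in any sense. The relevant statistic is $\rho^*$, the largest exponential rate at which a small change in today's shock can propagate along a path of future shocks. There are three results.

1. If $\rho^*<1$, the first-order approach is valid at every sufficiently high discount factor, for every initial Pareto weight and after every history. This covers all truncated Gaussian autoregressions with coefficient in $[-1,1]$, including the truncated random walk.
2. If the impulse responses of log shocks are below one in absolute value, the approach is valid at any given discount factor once the shocks are small enough.
3. The threshold $\rho^*=1$ is exact in a linear-quadratic member of the class, among strictly stochastically increasing processes whose impulse responses contract in mean square. If $\rho^*>1$, the relaxed problem overstates the principal's value at every sufficiently high discount factor.

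It is familiar that patient agents can be insured almost perfectly. Closeness of values, however, says little about incentives. The Pareto weight ranges over the whole half-line, distortions accumulate along unlikely histories, and incentive compatibility depends on derivatives of the contract after each of them. We obtain the required uniform control from the dual approach of MPS. The weights have a linear law of motion, which leaves a thin cone invariant. On that cone the dual Bellman operator preserves a set of bounds on second derivatives, and these bounds give the agent's lifetime payoff a single-crossing property.

Section 2 presents examples and Section 3 the framework. Section 4 develops the dual recursion. Section 5 contains the validity theorem and Section 6 the converse. Proofs are in the appendices.

*Literature.* The first-order approach for persistent shocks was developed by Kapička (2013) and Pavan et al. (2014), and in continuous time by Williams (2011). Farhi and Werning (2013) and Golosov et al. (2016) apply it to taxation. Our two weights are the multipliers of their relaxed problems, and the law of motion (7) is a form of their optimality conditions. Impulse responses, and their use in verifying incentive compatibility, are taken from Pavan et al. The sufficient conditions of Kapička and the integral monotonicity condition of Pavan et al. restrict the candidate allocation. They translate into conditions on primitives when that allocation is explicit, as it is with quasi-linear payoffs. Our contribution is to control it when it is not.

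Battaglini and Lamba (2019) show that the approach generically fails in a screening model when patience, horizon and persistence are all large. We hold the transition density fixed as patience grows. Fernandes and Phelan (2000), Garrett et al. (2018) and Bloedel et al. (2025) keep the global constraints. Fukushima and Waki (2011) reduce the state when the transition law has low rank, which we do not assume. Thomas and Worrall (1990) and Loch-Temzelides (2026) prove approximate efficiency under high patience and fast mixing, respectively. Bloedel et al. (2023) stress that infinite sequences of lies need separate treatment, and we treat them.

Dual recursions go back to Marcet and Marimon (2019) and are developed in MPS, Pavoni et al. (2018) and Shen et al. (2026). Reading second derivatives of a value function from a quadratic program follows Santos (1991). The change of units in Lemma 2 is the device of Rota and Strang (1960).

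## 2. Examples

An agent privately observes a shock $s\in[0,1]$. Let $\theta(s)=e^{\chi b(s)}$, where $b$ is any $C^2$ function with $b'>0$ and $\chi\in(0,1]$ scales the shock. As in MPS, allocations $y$ are measured in utility units. The agent's payoff is then linear and the resource cost $h$ is convex. The dual problem involves $h$ through its conjugate $\phi(p)=\max_y\{py-h(y)\}$.

**Example 1** *(Taste shocks).* The agent's utility is $\theta(s)v(c)$. Put $y=v(c)$ and $h=v^{-1}$. This is the economy of Atkeson and Lucas (1992) with persistent shocks, or Example 3 of MPS with a continuum of them. If $v$ has constant relative risk aversion $\sigma>0$, then $\phi''(p)=p^{1/\sigma-2}/\sigma$.

**Example 2** *(Mirrlees).* Utility is $v(c)-\ell^\omega/\omega$, with $v$ as above and $\omega>1$. Output $\theta(s)\ell$ is observed, but hours $\ell$ are not. Put $y_1=v(c)$ and $y_2=-(\theta\ell)^\omega/\omega$. Utility becomes $y_1+\theta(s)^{-\omega}y_2$ and the cost is $v^{-1}(y_1)-(-\omega y_2)^{1/\omega}$. The conjugate of the second cost term is $(1-1/\omega)p^{-1/(\omega-1)}$.

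**Example 3** *(Hidden income).* The agent has income $\chi b(s)$, receives a transfer $c\in\mathbb R$ and has exponential utility. With $y=-e^{-c}$, her utility is $y/\theta(s)$, and $\phi(p)=-1-\log p$.

Let $q(r,s)$ be the density of the next shock $s$ given the current shock $r$, and let $F(r,s)=\int_0^s q(r,z)\,dz$. The *impulse response*

$$I(r,s)=-F_r(r,s)/q(r,s) \tag{1}$$

is the derivative of the next shock with respect to the current one, holding its quantile fixed. It vanishes at $s=0$ and $s=1$.

**Example 4** *(Truncated autoregression).* Let $f$ be a normal density with distribution function $\mathsf F$. Let $q(r,s)$ be proportional to $f(s-\mu)$ on $[0,1]$, where $\mu=\mu_0+\varrho r$. The $u$-quantile $s$ solves $\mathsf F(s-\mu)=(1-u)\mathsf F(-\mu)+u\mathsf F(1-\mu)$. Hence

$$I(r,s)=\varrho\left[1-\frac{(1-u)f(-\mu)+uf(1-\mu)}{f(s-\mu)}\right].$$

Since $f\circ\mathsf F^{-1}$ is concave, the bracket lies in $[0,1)$. Thus $\max|I|<1$ whenever $|\varrho|\le1$.

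## 3. A framework with persistent hidden information

Shocks $s_1,s_2,\dots$ lie in $\mathbb S=[0,1]$ and follow a Markov process from a known $s_0$.

**Assumption 1.** The transition density $q$ is $C^2$ and strictly positive on $\mathbb S^2$.

Write $E_rf=\int f(s)q(r,s)\,ds$. For $f\in C^1$, integration by parts gives

$$\partial_rE_rf=E_r[I(r,\cdot)f']. \tag{2}$$

An allocation is a vector $y=(y_1,\dots,y_m)$ with $y_j$ in an interval $Y_j$. It gives the agent utility $a(s)\cdot y$, where $a_j(s)=e^{\chi b_j(s)}$ and $\chi\in(0,1]$. It costs the principal $h(y)=\sum_jh_j(y_j)$. Both have discount factor $\delta\in(0,1)$.

**Assumption 2.** (i) Each $b_j$ is $C^2$, and $b_j'$ is either identically zero or nowhere zero. The set $\mathbb M$ of indices of the second kind is non-empty.

(ii) Each $h_j$ is strictly convex, and the maximum $\phi_j(p)=\max_{y\in Y_j}\{py-h_j(y)\}$ is attained for all $p>0$. On $(0,\infty)$, $\phi_j$ is $C^4$, $\phi_j''>0$ and, for some constant $L$,

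$$p|\phi_j'''(p)|+p^2|\phi_j''''(p)|\le L\phi_j''(p).$$

The maximizer in (ii) is $\phi_j'(p)$. Examples 1–3 satisfy the assumption because each $\phi_j''$ is a power function. Utility may be unbounded in both directions and need not be homothetic.

A *plan* is a sequence of Borel maps $y_t:\mathbb S^t\to\prod_jY_j$ such that $E[\sum_{i\ge1}\delta^i|y_{t+i}|\mid s^t]<\infty$ for every $t\ge0$ and every history $s^t$. Let $U(s^t)$ be the agent's expected discounted utility from date $t$ on if she is truthful. After reports $s^{t-1}$, an agent who has shock $s$, reports $r$ and is truthful thereafter obtains

$$w_r(s)=a(s)\cdot y_t(s^{t-1},r)+\delta E_s\,U(s^{t-1},r,\cdot). \tag{3}$$

The history is suppressed on the left. Note that $w_s(s)=U(s^{t-1},s)$. A plan is *incentive compatible* if, after every history,

$$w_s(s)\ge w_r(s)\qquad\text{for all }r,s\in\mathbb S. \tag{4}$$

Given a weight $\lambda_0>0$, the *principal's problem* is to maximize

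$$\lambda_0E\,U(s_1)-E\sum_{t\ge1}\delta^{t-1}h(y_t) \tag{5}$$

over incentive-compatible plans. Since $h_j(y)\ge y-\phi_j(1)$, the objective is well defined in $[-\infty,\infty)$. A solution also minimizes the cost of the ex ante promise that it delivers.

The *relaxed problem* replaces (4) by the requirement that, after every history,

$$s\mapsto w_s(s)\ \text{ has weak derivative }\ s\mapsto w_s'(s). \tag{6}$$

Here the prime is the derivative in the true shock. The first-order approach is *valid* if the relaxed problem has an incentive-compatible solution.

**Lemma 1.** *Under Assumptions 1 and 2, (4) implies (6).*

**Proof.** See Appendix A. □

Let $\Pi_0=1$ and $\Pi_t=I(s_0,s_1)\cdots I(s_{t-1},s_t)$. Define

$$\rho_t=\max_{s_0,\dots,s_t}|\Pi_t|,\qquad \rho^*=\lim_{t\to\infty}\rho_t^{1/t}.$$

The limit exists by submultiplicativity, and $\rho^*\le\max|I|$.

**Lemma 2.** *Let Assumptions 1 and 2 hold and $\rho^*<1$. Then $\max|I|<1$ after a smooth increasing relabelling of the shocks that preserves both assumptions and both problems.*

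**Proof.** See Appendix A. □

## 4. A dual recursive formulation with two weights

### 4.1. The operator

In Example 3 of MPS, the weight placed on tomorrow's shock after a report $r$ is a constant plus a combination of likelihood ratios. There is one ratio for each type whose constraint against reporting $r$ binds. If only the neighbors of $r$ are tempted, the continuum analogue of this weight is

$$\lambda+\gamma\,q_r(r,\cdot)/q(r,\cdot).$$

We call $\lambda$ the *level* and $\gamma$ the *tilt*, and take $x=(r,\lambda,\gamma)$ as the state.

The control is a continuous function $e$ on $\mathbb S$ with $E_re=0$. After the next report $s$, the state is $(s,l(s),g(s))$, where

$$l=\lambda+e,\qquad g=\gamma I(r,\cdot)+Je,\qquad Je(s)=\frac1{q(r,s)}\int_0^se(z)q(r,z)\,dz. \tag{7}$$

The current dual payoff is

$$\nu(x)=\sum_j\phi_j(p_j(x)),\qquad p(x)=\lambda a(r)+\gamma a'(r). \tag{8}$$

Put $\kappa=(1-\delta)\chi$. For a constant $G$ chosen below, the state space is

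$$\mathcal K=\{(r,\lambda,\gamma): r\in\mathbb S,\ \lambda>0,\ |\gamma|<G\kappa\lambda\}.$$

The dual operator is

$$\mathscr DV(x)=\nu(x)+\delta\inf_eE_r\,V(\cdot,l,g), \tag{9}$$

where the infimum is over controls that keep every successor state in $\mathcal K$.

### 4.2. Dual value iteration

We start from the value of setting $e=0$ forever:

$$V_0(r,\lambda,\gamma)=E\Big[\sum_{t\ge0}\delta^t\nu(s_t,\lambda,\gamma\Pi_t)\Bigm|s_0=r\Big].$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and $\max|I|<1$. There are positive constants $G$, $K$ and $\bar\kappa$, depending only on $(q,b,h)$, such that the following hold whenever $\kappa\le\bar\kappa$.*

*(i) The iterates $\mathscr D^nV_0$ decrease to a fixed point $V^*$ of $\mathscr D$, geometrically fast on compact subsets of $\mathcal K$.*

*(ii) At each state, a unique control attains the infimum in $\mathscr DV^*$. It satisfies $|e|\le K\kappa\lambda$.*

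*(iii) For any $s_0$ and $\lambda_0>0$, let these controls generate states $x_t=(s_t,\lambda_t,\gamma_t)$ from $(s_0,\lambda_0,0)$. The plan*

$$y^*_{jt}=\phi_j'\big(\lambda_ta_j(s_t)+\gamma_ta_j'(s_t)\big) \tag{10}$$

*is the almost surely unique solution of the relaxed problem. It delivers $U(s^t)=V^*_\lambda(x_t)$.*

**Proof.** See Appendix B. □

*Why work with weights?* Large tilts can violate the global constraints, as Section 6 shows. A validity proof therefore has to locate the states that the contract reaches. In terms of promises and marginal promises, the set we use is the image of $\mathcal K$ under the gradient of the unknown function $V^*$. In terms of weights it is a cone, fixed before the problem is solved.

## 5. Global incentive compatibility

Our main result is that the omitted constraints hold.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Consider either of the following cases.*

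*(i) (Patience.) $\rho^*<1$ and $\delta\ge\bar\delta$, where $\bar\delta<1$ is a threshold depending only on $(q,b,h)$. Shocks are labelled as in Lemma 2.*

*(ii) (Small shocks.) Each $b_j$ is affine, $\max|I|<1$, $\delta\ge\delta_0>0$ and $\chi\le\bar\chi$, where $\bar\chi>0$ is a threshold depending only on $(q,b,h,\delta_0)$.*

*Then, for every $s_0$ and $\lambda_0>0$, the plan (10) satisfies (4), strictly when $r\ne s$. It is the almost surely unique solution of the principal's problem. Moreover, no reporting strategy with a well-defined expected payoff does better than truth-telling.*

**Proof.** See Appendix C. □

A payoff is well defined if the expected discounted sum of either the positive or the negative parts of period utility is finite. Strategies may involve infinitely many lies.

The reasoning in case (i) is as follows. A report has an effect of order one on the current allocation, in the direction that single crossing requires. The principal pays for it by changing the level permanently, so a relative change of order $1-\delta$ is enough. By (7), each such change adds a term of the same order to the tilt, and contraction stops these terms from piling up. The report's effect on the *slope* of continuation utility is then too small to overturn single crossing.

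The proof also describes the contract. Let $\mathscr C(r,\lambda)$ be the expected discounted cost, current period included, of the full-information plan $y_{jt}=\phi_j'(\lambda a_j(s_t))$ started at shock $r$.

**Corollary 1.** *In either case of Theorem 2, uniformly over dates, histories and initial weights,*

$$\lambda_{t+1}-\lambda_t=-\frac{\mathscr C(s_{t+1},\lambda_t)-E_{s_t}\mathscr C(\cdot,\lambda_t)}{\mathscr C_\lambda(s_t,\lambda_t)}+O(\kappa^{5/4}\lambda_t).$$

*In Example 2 the labor wedge is uniformly $O((1-\delta)\chi^2)$. If $I\ge0$, the wedge is strictly positive whenever $0<s_t<1$.*

**Proof.** See Appendix C. □

To leading order, then, the level offsets all news about the present value of resources, as it would for a permanent-income consumer.

## 6. Expanding impulse responses

One might hope that mean reversion on average would be enough for Theorem 2(i). It is not. Consider Example 1 with square-root utility and with the sign restriction on $y$ removed. This economy satisfies Assumption 2.

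**Theorem 3.** *Let Assumptions 1 and 2 hold with $m=1$, $\chi=1$, $Y_1=\mathbb R$ and $h(y)=y^2/2$. Suppose that $I(r,s)>0$ for all $r\in\mathbb S$ and $0<s<1$, and that $\max_rE_r[I(r,\cdot)^2]<1$. If $\rho^*>1$, then for all $\delta$ sufficiently close to one, all $s_0$ and all $\lambda_0>0$, the value of the relaxed problem strictly exceeds that of the principal's problem.*

**Proof.** See Appendix D. □

Within this class, the first-order approach is therefore valid for patient agents if $\rho^*<1$ and invalid if $\rho^*>1$.

**Example 5.** Let

$$F(r,s)=s-\frac{\tanh(4\pi n(r-\frac12))\,\sin^n(\pi s)}{2\pi n}.$$

Then $\frac12\le q\le\frac32$, and $I>0$ for interior $s$. Since $I(\frac12,\frac12)=2$, we have $\rho^*\ge2$. Also $E_r[I^2]\le8\int_0^1\sin^{2n}(\pi s)\,ds$, which tends to zero with $n$. So the approach can fail when impulse responses are arbitrarily small in mean square.

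## 7. Conclusion

Persistent private information makes the dual state infinite-dimensional. In the smooth economies studied here, with contracting impulse responses and a patient agent, the optimal contract uses only a level and a tilt.

We have not computed the thresholds in Theorem 2, so it does not certify a particular calibration. The converse is proved only for the linear-quadratic economy. Unbounded or multidimensional shocks, unequal discount factors and the boundary case $\rho^*=1$ are not covered.

## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** Fix a history and put $U(s)=w_s(s)$. By Assumption 1 and the definition of a plan, $U(s)$ and $\sup_z|w_s'(z)|$ are integrable in $s$. Let $\psi\ge0$ be smooth with compact support in $(0,1)$. For small $|\eta|$, (4) gives

$$\int\psi(s)[U(s+\eta)-U(s)]\,ds\ge\int\psi(s)[w_s(s+\eta)-w_s(s)]\,ds.$$

Divide by $\eta$ and let $\eta\to0$ from each side. A change of variables on the left and dominated convergence yield $-\int\psi'U=\int\psi(s)w_s'(s)\,ds$. Every test function is a difference of non-negative ones. □

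**Proof of Lemma 2.** Choose $\rho^*<\rho'<\rho<1$ and set

$$\psi(r)=\sum_{t\ge0}(\rho')^{-t}\max\{|\Pi_t|:s_0=r\}.$$

The series converges uniformly. So $\psi$ is continuous, $\psi\ge1$, and $|I(r,s)|\psi(s)\le\rho'\psi(r)$. Replace $\psi$ by a nearby positive polynomial, for which the inequality holds with $\rho$, and normalize its integral to one. Relabel $s$ as $\int_0^s\psi$. The new impulse response is $I(r,s)\psi(s)/\psi(r)$. The assumptions and (4)–(6) are invariant under this diffeomorphism. □

## Appendix B. Proof of Theorem 1

Put $\varepsilon=1-\delta$, so that $\kappa=\varepsilon\chi$. Fix $\rho\in(0,1)$ with $|I|\le\rho$. Define

$$k(\lambda)=\sum_j\phi_j''(\lambda),\qquad \tilde k(\lambda)=\sum_{j\in\mathbb M}\phi_j''(\lambda).$$

Positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of "small $\kappa$" depend only on $(q,b,h)$. We take $\kappa$ small throughout. A dot denotes $d/ds$, $\|\cdot\|$ is the supremum norm, and $\operatorname{osc}$ is the oscillation over shocks.

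### B.1. A class of value functions

Assumption 2 gives

$$\phi_j''(\zeta p)\le\max(\zeta,1/\zeta)^L\phi_j''(p),\qquad \zeta,p>0. \tag{11}$$

With $\phi_j''$ evaluated at $p_j(x)$,

$$\nu_{\lambda\lambda}=\sum a_j^2\phi_j'',\qquad \nu_{\lambda\gamma}=\sum a_ja_j'\phi_j'',\qquad \nu_{\gamma\gamma}=\sum (a_j')^2\phi_j'',$$

$$\nu_\gamma-\nu_{\lambda r}=-\lambda\nu_{\lambda\gamma}-\gamma\sum a_ja_j''\phi_j''.$$

Here $a_j'$ and $a_j''$ are $O(\chi)$ and vanish for $j\notin\mathbb M$. On $\mathcal K$, setting $\gamma$ to zero changes each $\phi_j''(p_j)$ by a factor $1+O(\kappa)$.

With expectations conditional on $s_0=r$, define

$$P^0(r,\lambda)=E\sum_{t\ge0}\delta^t\nu_{\lambda\lambda}(s_t,\lambda,0),\qquad R^0(r,\lambda)=E\sum_{t\ge0}\delta^t\Pi_t\nu_{\lambda\gamma}(s_t,\lambda,0).$$

These solve $P^0=\nu_{\lambda\lambda}+\delta E_rP^0$ and $R^0=\nu_{\lambda\gamma}+\delta E_r[IR^0]$ at $\gamma=0$. Every bounded $f$ satisfies $\operatorname{osc}_rE_rf\le(1-\min q)\operatorname{osc}f$. Summing term by term and using Assumption 2, we get

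$$\begin{gathered}P^0\ge ck/\varepsilon,\qquad P^0+\lambda|P^0_\lambda|+\lambda^2|P^0_{\lambda\lambda}|=O(k/\varepsilon),\\ \operatorname{osc}P^0+\lambda\operatorname{osc}P^0_\lambda=O(\chi k),\qquad |R^0|+\lambda|R^0_\lambda|=O(\chi\tilde k).\end{gathered} \tag{12}$$

For a function $V$ on $\mathcal K$, write

$$X=V_\lambda,\quad Z=V_\gamma,\quad P=V_{\lambda\lambda},\quad R=V_{\lambda\gamma},\quad N=V_{\gamma\gamma},\quad \Phi=Z-X_r.$$

Let $\mathscr V$ consist of the continuous $V$ such that $V-\nu$ is convex in $(\lambda,\gamma)$, $X$ and $Z$ are $C^1$, and

$$\begin{aligned}&\text{(a)}\ \ |P-P^0|\le\kappa^{1/2}P^0,&&\text{(b)}\ \ |R-R^0|\le\kappa^{1/4}\chi\tilde k,\\ &\text{(c)}\ \ |\Phi+\lambda R^0|\le\kappa^{1/4}\chi\lambda\tilde k,&\qquad&\text{(d)}\ \ N\le A\chi^2\tilde k.\end{aligned}$$

The constants are fixed as follows.

- Choose $A$ so that $\nu_{\gamma\gamma}\le\frac12(1-\rho)A\chi^2\tilde k$ whenever every $p_j/(\lambda a_j)$ lies in $[\frac12,2]$.
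- Using (12), choose $K$ so that (a) and (c) imply $|\Phi|/P\le\frac12K\kappa\lambda$ for all $\kappa\le\frac14$.
- Set $G=2K/((1-\rho)\min q)$. Neither $A$ nor $K$ depends on $G$.

**Lemma 3.** *$V_0\in\mathscr V$ and $\mathscr DV_0\le V_0$.*

**Proof.** Generate the shocks from $s_0=r$ by applying conditional quantile functions to independent uniform variables. Then $\partial_rs_t=\Pi_t$ and $\partial_r\Pi_t=O(t\rho^{t-1})$, so we may differentiate term by term. This gives $P=P^0(1+O(\kappa))$, $R=R^0+O(\kappa\chi\tilde k)$, (d), and

$$\Phi=E\sum_t\delta^t\big[\Pi_t(\nu_\gamma-\nu_{\lambda r})-\gamma\nu_{\lambda\gamma}\partial_r\Pi_t\big]=-\lambda R^0+O(\kappa\chi\lambda\tilde k).$$

Each term of $V_0$ is convex in $(\lambda,\gamma)$. The control $e=0$ is feasible in (9) and returns $V_0$. □

### B.2. The minimizing control

**Lemma 4.** *Let $V\in\mathscr V$. At each state, (9) has a unique minimizer $e$. It is $C^1$ in $s$, with $\|e\|,\|\dot e\|\le K\kappa\lambda$, $\|g\|\le\frac12(1+\rho)G\kappa\lambda$ and $\|\dot g\|=O(\kappa\lambda)$. Along the successor states $(s,l(s),g(s))$,*

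$$\frac{d}{ds}X=Z,\qquad\text{equivalently}\qquad P\dot e+R\dot g=\Phi. \tag{13}$$

**Proof.** Consider the controls with Lipschitz constant at most $K\kappa\lambda$. They form a compact convex subset of $C[0,1]$. Each has mean zero, so $\|e\|\le K\kappa\lambda$ and

$$\|g\|\le\rho G\kappa\lambda+K\kappa\lambda/\min q=\tfrac12(1+\rho)G\kappa\lambda.$$

Hence all successors lie in a compact subset of $\mathcal K$. Also $\dot g=\gamma I_s+e-(q_s/q)Je=O(\kappa\lambda)$, and $\dot g$ depends continuously on $e$.

Map $e$ to the mean-zero primitive of $(\Phi-R\dot g)/P$. The map is continuous. The derivative of the image is at most $\frac12K\kappa l+O(\kappa^2\lambda)\le K\kappa\lambda$ in absolute value. Schauder's theorem gives a fixed point, which satisfies (13).

Let $e+\xi$ be another feasible control and put $\Gamma=qJ\xi$. Then $\dot\Gamma=q\xi$ and $\Gamma(0)=\Gamma(1)=0$. The derivative of $E_rV$ in the direction $\xi$ is

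$$E_r[X\xi+ZJ\xi]=\int_0^1\frac d{ds}(X\Gamma)\,ds=0. \tag{14}$$

By convexity, $e$ is a minimizer. Since $V-\nu$ is convex and $\phi_1$ is strictly convex, a second minimizer must leave $p_1$ unchanged at all successors. This means that $a_1\Gamma$ is constant, so $\Gamma=0$ and $\xi=0$. □

We next vary the state in a direction $d=(dr,d\lambda,d\gamma)$. With $P,R,N$ evaluated at the successors, put

$$|d|=\kappa\lambda|dr|+|d\lambda|+|d\gamma|,\qquad \bar\alpha=d\lambda-E_r[I\dot e]\,dr,\qquad H=1/E_r[1/P].$$

By (12), $s\mapsto P^0(s,l(s))$ has oscillation $O(\chi k)$. Together with (a), this gives $H/P=1+O(\kappa^{1/2})$.

**Lemma 5.** *The minimizer is a $C^1$ function of the state with values in $C[0,1]$. The derivatives $\alpha,\beta$ of $l,g$ in direction $d$ satisfy $\|\alpha\|+\|\beta\|=O(|d|)$ and*

$$P\alpha=H\bar\alpha+O(\chi\tilde k|d|),\qquad \alpha=(H/P)\bar\alpha+O(\kappa|d|). \tag{15}$$

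**Proof.** The minimizer and a scalar $X_*$ solve

$$X(s,l(s),g(s))-\int_0^sZ(z,l(z),g(z))\,dz=X_*,\qquad E_re=0.$$

This is a $C^1$ system in $(e,X_*)\in C[0,1]\times\mathbb R$ and the state. By (2) and (7), its linearization is

$$\begin{gathered}P\alpha+R\beta-\int_0^s(R\alpha+N\beta)\ \text{ is constant},\\ E_r\alpha=\bar\alpha,\qquad \beta=I\,d\gamma+J(\alpha-d\lambda)+\big(\gamma I_r+(\partial_rJ)e\big)dr.\end{gathered} \tag{16}$$

For any solution, the second line gives $\bar\alpha=O(|d|)$ and $\|\beta\|=O(\|\alpha\|+|d|)$. The first line gives $\operatorname{osc}(P\alpha)=O(\chi\tilde k)(\|\alpha\|+\|\beta\|)$. Now $H\bar\alpha=E_r[(H/P)P\alpha]$ is a weighted average of $P\alpha$. Hence

$$P\alpha=H\bar\alpha+O(\chi\tilde k)(\|\alpha\|+|d|).$$

Divide by $P\ge ck/\varepsilon$ and absorb the term $O(\kappa)\|\alpha\|$. This proves the estimates.

Taking $d=0$ shows that the derivative of the system in $(e,X_*)$ is injective. It is a compact perturbation of the invertible map $(\alpha,dX_*)\mapsto(P\alpha,dX_*)$, so it is invertible. The implicit function theorem now gives a local $C^1$ solution. By (14) and uniqueness, that solution is the minimizer. □

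### B.3. Invariance

**Lemma 6.** *$\mathscr D$ maps $\mathscr V$ into itself.*

**Proof.** Mark objects belonging to $\mathscr DV$ with a plus sign. By Lemma 5 and (14),

$$X^+=\nu_\lambda+\delta E_rX,\qquad Z^+=\nu_\gamma+\delta E_r[IZ]. \tag{17}$$

Both are $C^1$. Let $dr=0$. Integration by parts in (16), as in (14), gives $E_r[(P\alpha+R\beta)\xi+(R\alpha+N\beta)J\xi]=0$ for all continuous mean-zero $\xi$. Differentiate (17) and use this identity. It follows that the second derivative of $\mathscr DV-\nu$ in the direction $(d\lambda,d\gamma)$ is $\delta$ times

$$\min\big\{E_r[P\alpha^2+2R\alpha\beta+N\beta^2]:\ \alpha=d\lambda+\xi,\ \beta=I\,d\gamma+J\xi,\ E_r\xi=0\big\}, \tag{18}$$

and that the derivatives of Lemma 5 attain the minimum. In particular, $\mathscr DV-\nu$ is convex.

*Bound (d).* Take $(d\lambda,d\gamma)=(0,1)$ and $\xi=0$ in (18). Then

$$N^+\le\nu_{\gamma\gamma}+E_r[NI^2]\le\big[\tfrac12(1-\rho)+\rho^2(1+O(\kappa))\big]A\chi^2\tilde k\le A\chi^2\tilde k.$$

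*Bound (a).* Take $(d\lambda,d\gamma)=(1,0)$ and put $\hat P(s)=P^0(s,l(s))$. The choice $\xi=0$ bounds (18) above by $(1+\kappa^{1/2})E_r\hat P$.

At the minimizer, $\alpha=1+\xi$ is bounded and $\|\beta\|=O(\|\xi\|_2)$, where $\|\xi\|_2^2=E_r\xi^2$. Recall that $E_r\xi=0$, $\operatorname{osc}\hat P=O(\chi k)$ and $N\ge0$. So (18) is at least

$$(1-\kappa^{1/2})E_r\hat P-C\chi k\|\xi\|_2+\frac{ck}\varepsilon\|\xi\|_2^2\ \ge\ (1-\kappa^{1/2})E_r\hat P-O(\kappa k).$$

Taylor's formula, $E_re=0$ and (12) give

$$E_r\hat P-E_rP^0(\cdot,\lambda)=O(\chi\kappa k)+O(\kappa^2k/\varepsilon)=O(\kappa k).$$

The recursion for $P^0$ now yields

$$|P^+-P^0|\le\kappa^{1/2}P^0-\kappa^{1/2}\nu_{\lambda\lambda}(r,\lambda,0)+O(\kappa k).$$

Since $\nu_{\lambda\lambda}\ge ck$, (a) follows.

*Bound (b).* In the same direction, (15) gives $\alpha=1+O(\kappa^{1/2})$ and $\beta=O(\kappa^{1/2})$. By (17), $R^+=\nu_{\lambda\gamma}+\delta E_r[I(R\alpha+N\beta)]$. Subtracting the recursion for $R^0$,

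$$|R^+-R^0|\le\big(\rho\kappa^{1/4}+O(\kappa^{1/2})\big)\chi\tilde k\le\kappa^{1/4}\chi\tilde k.$$

*Bound (c).* Take $d=(1,0,0)$, so that $|d|=\kappa\lambda$. By (2), (13) and (17),

$$\Phi^+=\nu_\gamma-\nu_{\lambda r}-\delta E_r[P\alpha+R\beta].$$

By (15), $P\alpha+R\beta=H\bar\alpha+O(\kappa\chi\lambda\tilde k)$. By (13), $H\bar\alpha=-E_r[I(H/P)(\Phi-R\dot g)]$. Therefore

$$\Phi^+=-\lambda\nu_{\lambda\gamma}(r,\lambda,0)+\delta E_r[I\Phi]+O(\kappa^{1/2}\chi\lambda\tilde k).$$

Comparison with the recursion for $-\lambda R^0$ gives (c), exactly as for (b). □

### B.4. Convergence and verification

**Proof of Theorem 1.** Let $V_n=\mathscr D^nV_0$. By Lemmas 3 and 6, this is a decreasing sequence in $\mathscr V$. For any fixed real exponent $i$, a control with $|e|\le K\kappa\lambda$ satisfies

$$\delta E_r\,l^i\le\delta(1+O(\kappa^2))\lambda^i\le(1-\varepsilon/2)\lambda^i. \tag{19}$$

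We use this for finitely many $i$.

Put $M(\lambda)=\lambda^{L+3}+\lambda^{-L-3}$. By (11), the functions $\phi_j$, $\phi_j'$ and $h_j\circ\phi_j'$ are $O(M)$. Hence $V_0-V_1=O(M/\varepsilon)$. Evaluate $\mathscr DV_{n-1}$ at the minimizer for $V_n$ and use (19). By induction,

$$0\le V_n-V_{n+1}\le C(1-\varepsilon/2)^nM/\varepsilon.$$

Similarly, (17) and (19) give $|X_n|\le CM/\varepsilon$ for all $n$.

Thus $V_n\to V^*$ uniformly on compact sets. The second derivatives in $(\lambda,\gamma)$ are uniformly bounded there, so $X_n,Z_n$ converge locally uniformly to the derivatives $X^*,Z^*$ of $V^*$.

The minimizers are equi-Lipschitz in $s$ and, locally, in the state. Any limit of a subsequence satisfies the integrated form of $dX^*/ds=Z^*$. By the argument at (14), it is the unique minimizer for $V^*$. Hence the minimizers converge locally uniformly, $V^*=\mathscr DV^*$, and (17) holds in the limit. This proves (i) and (ii).

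By (19), $y^*$ is a plan with finite cost. Iterating the first equation of (17) gives $U(s^t)=X^*(x_t)$. The second equation and (2) give $w'_{s_t}(s_t)=Z^*(x_t)$. So $y^*$ satisfies (6).

Now let $y$ be any plan satisfying (6), and keep the weights that generate $y^*$. By (7),

$$\lambda q+\gamma q_r=lq-\frac d{ds}(qg),\qquad g(0)=g(1)=0.$$

After any history, (6) therefore gives

$$\int w_s(s)(\lambda q+\gamma q_r)\,ds=E_r[l(s)w_s(s)+g(s)w_s'(s)].$$

Substitute (3) on the right and iterate from $\gamma_0=0$:

$$\lambda_0E\,U(s_1)=E\sum_{t=1}^T\delta^{t-1}p(x_t)\cdot y_t+\delta^TE\Big[\Big(\lambda_T+\gamma_T\frac{q_r}q(s_T,s_{T+1})\Big)U(s^{T+1})\Big]. \tag{20}$$

Suppose that $y$ has finite cost. Then $E\sum_t\delta^t|h_j(y_{jt})|<\infty$ for every $j$. The weight in the last term of (20) lies in $[0,2\lambda_T]$, and

$$\lambda_T\max(y_{jt},0)\le|h_j(y_{jt})|+|\phi_j(\lambda_T)|.$$

That term is therefore at most

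$$CE\sum_{t>T}\delta^{t-1}\sum_j|h_j(y_{jt})|+C\delta^TE\,M(\lambda_T)/\varepsilon,$$

which tends to zero. Since $p(x_t)\cdot y_t-h(y_t)\le\nu(x_t)$, the objective (5) is at most $E\sum_{t\ge1}\delta^{t-1}\nu(x_t)$. It is strictly less unless $y=y^*$ almost surely. For $y^*$ the last term of (20) tends to zero by (19), and the bound is attained. □

## Appendix C. Proofs from Section 5

**Proof of Theorem 2.** In either case we may take $\kappa\le\bar\kappa$.

*Step 1: reduction to a cross derivative.* Let $V\in\mathscr V$ and $V^+=\mathscr DV$. Fix any state, and let $x(r)=(r,\lambda(r),\gamma(r))$ be its successors under the minimizer for $V^+$. At $x(r)$, let $e,l,g$ belong to the minimizer for $V$. Define

$$w_r(s)=\sum_ja_j(s)\phi_j'(p_j(x(r)))+\delta E_sX(\cdot,l,g).$$

By (2), (13) and (17), $w_r(r)=X^+(x(r))$ and $w_r'(r)=Z^+(x(r))$. Equation (13) for $V^+$ then gives

$$w_s(s)-w_r(s)=\int_r^s\!\int_r^z\Delta(r',z)\,dr'\,dz,\qquad \Delta(r,s)=\partial_rw_r'(s). \tag{21}$$

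Apply Lemma 5 in the direction $d=(1,\lambda'(r),\gamma'(r))$, for which $|d|=O(\kappa\lambda)$. We obtain

$$\Delta(r,s)=\sum_{j\in\mathbb M}a_j'(s)\phi_j''(p_j)\big[\lambda a_j'(r)+\lambda'(r)a_j(r)+O(\chi\kappa\lambda)\big]+\delta E_s[I(s,\cdot)(R\alpha+N\beta)]. \tag{22}$$

We show that $\Delta\ge c\chi^2\lambda\tilde k$, where $c$ may depend on $\delta_0$ in case (ii).

*Step 2: patience.* By Assumption 2(i), $a_j'(s)a_j'(r)\ge c\chi^2$ for $j\in\mathbb M$. Every other term in (22) is $O(\chi\kappa\lambda\tilde k)$. Thus $\Delta\ge(c-O(\varepsilon))\chi^2\lambda\tilde k$, which suffices for small $\varepsilon$.

*Step 3: small shocks.* Here $o(\cdot)$ refers to $\chi\to0$, uniformly in $\delta$, the state and $V$. The slopes $b_j'$ are constants. Put $k_i=\sum_j(b_j')^i\phi_j''(\lambda)$ for $i=1,2$. Then $k_1=O(\tilde k)$, $k_2\ge c\tilde k$ and $k_1^2\le kk_2$. Define

$$D(r)=E\Big[\sum_{t\ge0}\delta^t\Pi_t\Bigm|s_0=r\Big],\qquad \Theta(r)=1-\varepsilon E_r[ID].$$

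From $D=1+\delta E_r[ID]$ and $|D|\le1/(1-\delta\rho)$ we get

$$\Theta=D-E_r[ID],\qquad \varepsilon D=1-\delta\Theta,\qquad \Theta\ge1-\rho.$$

Bounds (a)–(c) give

$$P=(k/\varepsilon)(1+o(1)),\qquad R=\chi k_1D+o(\chi\tilde k),\qquad \Phi=-\lambda\chi k_1D+o(\chi\lambda\tilde k).$$

By (13), both $\lambda'$ and $\dot e$ equal $-\kappa\lambda(k_1/k)D+o(\kappa\lambda)$, with $D$ evaluated at their respective arguments. Hence (15) gives $\alpha=-\kappa\lambda(k_1/k)\Theta(r)+o(\kappa\lambda)$. Also $N\beta=o(\chi^2\lambda\tilde k)$. Substituting in (22),

$$\begin{aligned}\frac{\Delta(r,s)}{\chi^2\lambda}&=k_2-\frac{k_1^2}k\big[\varepsilon D(r)+\delta\Theta(r)(1-\Theta(s))\big]+o(\tilde k)\\&=\Big(k_2-\frac{k_1^2}k\Big)+\delta\,\Theta(r)\Theta(s)\frac{k_1^2}k+o(\tilde k)\\&\ge\delta_0(1-\rho)^2k_2+o(\tilde k).\end{aligned}$$

This suffices for small $\chi$.

In both cases, (21) gives $w_s(s)-w_r(s)\ge c\chi^2\lambda\tilde k\,(s-r)^2$. Take $V=V_n$ and pass to the locally uniform limit. Then $y^*$ satisfies (4), strictly for $r\ne s$. By Lemma 1 and Theorem 1, it is the almost surely unique solution of the principal's problem.

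*Step 4: arbitrary reporting strategies.* Let a strategy produce reports $r_t$, levels $\lambda_t$ and utilities $u_t=a(s_t)\cdot y_t^*(r^t)$. Iterating (4),

$$E\,U(s_1)\ge E\sum_{t=1}^T\delta^{t-1}u_t+\delta^TE\,U(r^T,s_{T+1}). \tag{23}$$

Write $u^-=\max(-u,0)$. We may assume that $E\sum_t\delta^tu_t^-<\infty$, since otherwise a well-defined payoff is $-\infty$.

Let $B(\lambda)=1+\sum_j\phi_j'(\lambda)^-$, a non-increasing function. For $\zeta,\lambda\le1$, (11) gives

$$\phi_j'(\lambda)-\phi_j'(\zeta\lambda)\le\zeta^{-L}\lambda\phi_j''(\lambda)\le(2/\zeta)^L\big(\phi_j'(2)-\phi_j'(\lambda)\big).$$

With monotonicity, this implies $B(\zeta\lambda)\le C(1+\zeta^{-L})B(\lambda)$ for all $\zeta,\lambda>0$. By (19), truthful continuation utility at level $\lambda$ is therefore at least $-CB(\lambda)/\varepsilon$.

We also have $B(\lambda_t)\le C(1+u_t^-)$. This is immediate for $\lambda_t\ge1$. For $\lambda_t\le1$, each $y^*_{jt}$ is bounded above, so $u_t\le C-cB(C\lambda_t)\le C-c'B(\lambda_t)$.

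Successive levels differ by at most a factor of two. The last term of (23) is thus at least $-C\delta^TE(1+u_T^-)/\varepsilon$, which tends to zero. □

**Proof of Corollary 1.** Since $\frac d{dp}h_j(\phi_j'(p))=p\phi_j''(p)$, we have $\mathscr C_\lambda=\lambda P^0$ and $\mathscr C_r=\lambda^2R^0$. For every $V_n$, (12), (13) and (a)–(c) give

$$\dot e(s)=-\lambda R^0(s,\lambda)/P^0(r,\lambda)+O(\kappa^{5/4}\lambda).$$

Integrate, use $E_re=0$ and let $n\to\infty$.

In Example 2, the marginal rate of substitution between output and consumption is $\lambda a_2/p_2$. The wedge is therefore $\gamma a_2'/p_2=O(\kappa\chi)$. If $I\ge0$, then $a_2'<0$ implies $R^0\le-c\chi\tilde k$. Hence $\dot e\ge c\kappa\lambda\tilde k/k$ for every $n$. The limiting $e$ is strictly increasing, so $Je<0$ on $(0,1)$. By (7), $\gamma_t\le0$, strictly when $0<s_t<1$. □

## Appendix D. Proof of Theorem 3

Reflecting $\mathbb S$ if necessary, assume $a'>0$. Now $\kappa=\varepsilon$, $k=\tilde k=1$ and $\nu=\frac12(\lambda a+\gamma a')^2$. Put $\rho^2=\max_rE_r[I^2]<1$. We use (9) on all of $\mathbb S\times\mathbb R^2$, with no cone restriction, and let $o(1)$ refer to $\varepsilon\to0$.

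Since $E\,\Pi_t^2\le\rho^{2t}$, the function $V_0$ is a finite quadratic form and (12) holds. The functions $P^0,R^0$ depend only on $r$, and $R^0\ge\min aa'>0$. Differentiating the recursion for $P^0$ by (2) gives $(P^0)'=2R^0$.

*Step 1: the dual solution.* Consider forms $V=\frac12(P\lambda^2+2R\lambda\gamma+N\gamma^2)$ with continuous coefficients. Suppose that $V-\nu$ is convex, that (a), (b) and (d) hold, and that $\operatorname{osc}(P-P^0)\le\varepsilon^{1/2}$. The form $V_0$ is one of these.

For such $V$, the minimization in (9) is, up to a factor $\frac12$, problem (18) with $(d\lambda,d\gamma)=(\lambda,\gamma)$. Its optimality condition is the linear system (16) with $dr=0$. The proof of Lemma 5 shows that this system has a unique solution and that (15) holds. The solution is continuous in $r$ and in the coefficients. Since $\operatorname{osc}P=O(1)$, we have $H/P=1+O(\varepsilon)$. So the policy is linear in $(\lambda,\gamma)$, with

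$$l=\lambda+O(\varepsilon)(|\lambda|+|\gamma|),\qquad g=\gamma I+O(\varepsilon)(|\lambda|+|\gamma|). \tag{24}$$

The proofs of (a), (b) and (d) in Lemma 6 use only that $I$ is bounded, $E_r|I|\le\rho$ and $E_rI^2\le\rho^2$. They therefore apply here. The estimate for (a), with $P$ in place of $\hat P$, also gives $P^+=a^2+\delta E_rP+O(\varepsilon)$. Thus

$$\operatorname{osc}(P^+-P^0)\le(1-\min q)\varepsilon^{1/2}+O(\varepsilon)\le\varepsilon^{1/2},$$

and $\mathscr D$ preserves this class of forms.

By (24) and $E_rl=\lambda$,

$$\delta E_r[l^2+g^2]\le\delta(1+O(\varepsilon^2))(\lambda^2+\gamma^2)\le(1-\varepsilon/2)(\lambda^2+\gamma^2). \tag{25}$$

As in Appendix B.4, the iterates converge to a fixed point $V^*$ in the class, and the plan $y_t^*=p(x_t)$ satisfies (6).

For any plan with finite cost that satisfies (6), the last term of (20) tends to zero, by (25) and the Cauchy–Schwarz inequality. The objective of such a plan is therefore

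$$\tfrac12E\sum_t\delta^{t-1}(y_t^*)^2-\tfrac12E\sum_t\delta^{t-1}(y_t-y_t^*)^2. \tag{26}$$

*Step 2: tilt is created.* At $(\lambda,\gamma)=(1,0)$, write $l=1+\xi$ and $g=J\xi$. Both $\xi$ and $g$ are $O(\varepsilon)$. By (16) and (b),

$$P+H\xi=\text{constant}+\int_0^sR^0+o(1).$$

Since $P=\text{constant}+2\int_0^sR^0+o(1)$, we obtain $H\xi=\text{constant}-\int_0^sR^0+o(1)$. Now $E_r\xi=0$, and $R^0$ is bounded away from zero. On each compact subset of $(0,1)$, $J\xi$ is thus at least a positive constant times $\varepsilon$, uniformly in $r$, once $\varepsilon$ is small.

*Step 3: tilt grows.* Since $\rho_t\to\infty$, there are arbitrarily large $t$ with $\rho_t\ge\rho_{t-1}$. On a path $z_0,\dots,z_t$ attaining such a $\rho_t$, we have $I(z_0,z_1)\ge1$. This confines $z_1$ to a fixed compact subset of $(0,1)$, so $I(z_t,z_1)\ge c$. The product of impulse responses around the cycle $z_1,\dots,z_t,z_1$ is at least $c\rho_t/\rho_1$.

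Fix $t$ for which this exceeds one. All points of the cycle are interior. Choose small compact neighborhoods of them on which the product remains bounded above one.

Fix $T>2$ and let $\tau=\gamma/\lambda$. Suppose that the shocks run through these neighborhoods in order. While $\lambda>0$ and $0\le\tau\le T$, linearity and (24) show that the next level is positive and that the next ratio is

$$\frac{J\xi+\tau(I+O(\varepsilon))}{1+O(\varepsilon T)}.$$

Take $\varepsilon$ small given $T$. By Step 2, $\tau$ is at least $c\varepsilon$ after one period. It then grows by at least a fixed factor greater than one in each round of the cycle, until it passes $T$. So at some date there is a set of histories of positive probability on which $\lambda>0$ and $T\le\gamma/\lambda\le CT$, with $C$ independent of $T$.

*Step 4: a global constraint fails.* Let $(r_0,\lambda,\gamma)$ be the state after one of these histories. Apply (24) twice in (3), using (2). For the next report $r$ and any true shock $z$,

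$$w_r'(z)=\gamma I(r_0,r)\Big\{a'(r)a'(z)+\delta E_z[N\,I(r,\cdot)I(z,\cdot)]\Big\}+O(\lambda+\varepsilon\gamma).$$

Since $N\ge0$ and $I\ge0$, the expression in braces lies between two positive constants.

Take $s\in[\frac13,\frac12]$ and $r\in[1-1/T,1]$. Then $I(r_0,s)\ge c$ and $I(r_0,r)\le C/T$. If $\varepsilon T\le1$, it follows that $w_s'(z)-w_r'(z)\ge(cT-C)\lambda$ for all $z$. Fix $T$ so that this is positive. Integrating from $s$ to $r$ gives

$$w_s(r)+w_r(s)>w_r(r)+w_s(s).$$

Hence one of the two types gains by imitating the other. This occurs on a set of histories and pairs $(r,s)$ of positive measure.

Finally, suppose that a sequence of incentive-compatible plans approached the relaxed value. By Lemma 1 and (26), it would converge to $y^*$ in discounted $L^2$. Along a subsequence, the functions $w_r(\cdot)$ would converge pointwise for almost every history and report. Then $y^*$ would satisfy (4) for almost every history and pair of types, a contradiction. □
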